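# Determining the sign of the cover difference in terms of dimension and radius weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The cover complexity of Jin, Lu, Tang and Karniadakis is a ratio. Its denominator, the *cover difference*, compares how well training points cover their own class and the other classes, averaged over the radius of the covering balls. The ratio measures difficulty only when this denominator is positive. We ask which ways of weighting the radius make its expectation nonnegative for all class distributions and all sample sizes. In every dimension $d\ge2$ the Newtonian weight $r^{1-d}dr$ does so, with an explicit lower bound that vanishes only when the classes coincide. The weight $r^{2-d}dr$ and the original uniform weight do not. A suitable weight of finite mass, which keeps the total cover a probability, exists in the plane and in no higher dimension. As a consequence, the symmetrized nearest-neighbour estimator of the Kullback–Leibler divergence has nonnegative mean at every sample size in the plane, but not in dimension three or more. The positive results come from an energy identity for a wave equation in which the radius plays the role of time.

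## 1. Introduction

Jin et al. (2019) measure the difficulty of a classification problem by placing balls of radius $r$ around the training points and averaging the covered probability uniformly over $r$. Their cover difference (CD) is the mean cover of a class by its own points, minus its mean cover by the points of another class. Their cover complexity (CC) is the uncovered probability divided by CD, and they find that test error is nearly proportional to CC on several image data sets. Their definition assumes only that $CD\neq0$. It leaves open whether a class is, even on average, better covered by its own sample than by a sample of another class.

Three lines of work bear on this question. The first treats one point per class. There the expected CD is a multiple of the energy distance, which is nonnegative in every dimension (Baringhaus and Franz, 2004; Székely and Rizzo, 2013), and other weightings are governed by kernels of negative type (Sejdinovic et al., 2013). The second treats large samples. The weight $dr/r$ leads to the nearest-neighbour estimator of the Kullback–Leibler divergence (Wang et al., 2009), for which asymptotic unbiasedness (Bulinski and Dimitrov, 2019) and convergence rates (Zhao and Lai, 2020) are known. The third studies losses from which the self-comparisons have been subtracted. Feydy et al. (2019) prove positivity for entropic transport, and Fatras et al. (2021) examine the sign for minibatch transport. The expected CD is the corresponding centred form of the Chamfer loss (Fan et al., 2017; Vashist et al., 2026).

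None of these results gives the sign of the expected CD at a general sample size, where it is no longer quadratic in the distributions. We call a weighting of the radii *admissible* if the expected CD is nonnegative for all class distributions and all sample sizes. To our knowledge, the question of which weights are admissible has not been considered. We prove the following for $d\geq2$.

- The weight $r^{1-d}dr$ is admissible in every dimension, and it detects every difference between the classes at every sample size.
- In the plane, the finite weight $r^{\alpha-1}dr$ is admissible for all sufficiently small $\alpha>0$.
- In dimension three or more, no finite weight is admissible. Three points per class suffice for a counterexample, even with separated classes.
- The weight $r^{-\beta}dr$ is inadmissible for $\beta\le d-2$. Hence $d-1$ is the smallest admissible integer exponent.

Section 2 defines the weighted CD and reduces its sign to that of a quadratic form. Section 3 states the main results, with proofs in the appendices. Section 4 gives applications, and Sections 5 and 6 contain a discussion and a summary.

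## 2. Preliminaries

Throughout, $d\ge2$, $B(x,r)$ is the open Euclidean ball, and $\omega$ is the area of the unit sphere in $\mathbb R^d$. Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with bounded, compactly supported densities. We identify measures with their densities, and write $\sigma(B)=\int_B\sigma$.

### 2.1. Weighted cover difference

There are $K\ge2$ classes with distributions $\mu_1,\dots,\mu_K\in\mathcal P$. The training set $\mathcal T$ is the union of sets $\mathcal T_i$, each consisting of $n$ independent draws from $\mu_i$. Following Jin et al. (2019), put
$$h^\mu_{\mathcal T}(r)=\mu\Big(\bigcup_{x\in\mathcal T}B(x,r)\Big).$$

**Definition 2.1 (Weight).** A *weight* is a nonzero positive Borel measure $w$ on $(0,\infty)$ such that $\int_{(0,R]}r^d\,w(dr)<\infty$ for all $R$. It is *finite* if $w((0,1])<\infty$. The weighted cover difference is
$$CD_w(\mathcal T)=\int\Big[\frac1K\sum_i h^{\mu_i}_{\mathcal T_i}(r)-\frac1{K(K-1)}\sum_{i\ne j}h^{\mu_j}_{\mathcal T_i}(r)\Big]w(dr).$$
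The weight is *admissible* if $\mathbb E\,CD_w(\mathcal T)\ge0$ for all $n\ge1$, all $K\ge2$ and all $\mu_1,\dots,\mu_K\in\mathcal P$.

The bracket is $O(r^d)$ for small $r$ and vanishes for large $r$, so the integral converges. For data in $[0,1]^d$ only radii up to $\sqrt d$ matter, and $w=dr/\sqrt d$ gives the original CD. A finite weight on this range can be normalized so that the total cover $\int h^\mu_{\mathcal T}\,dw$ is a probability.

### 2.2. Reduction to a quadratic form

For $\mu,\nu\in\mathcal P$, and with $B=B(x,r)$, define
$$\mathcal D_{n,w}(\mu,\nu)=\iint\big(\mu(x)-\nu(x)\big)\big[(1-\nu(B))^n-(1-\mu(B))^n\big]\,dx\,w(dr).\tag{1}$$
For a continuous function $g\ge0$ and compactly supported $\tau,\sigma\in L^2$, define
$$Q_{w,g}(\tau,\sigma)=\int\tau(x)\int_{(0,g(x)]}\sigma(B(x,r))\,w(dr)\,dx.$$
By Young's inequality this converges absolutely, and it is $L^2$-continuous on functions supported in a fixed compact set. The form is not symmetric in general.

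Write $g_S(x)=\operatorname{dist}(x,S)$. Let $\phi$ be a primitive of $w$, so that $\phi(b)-\phi(a)=w((a,b])$.

**Proposition 2.2 (Reduction).** We have
$$\mathbb E\,CD_w(\mathcal T)=\frac1{K(K-1)}\sum_{i<j}\mathcal D_{n,w}(\mu_i,\mu_j).\tag{2}$$
If $X\sim\mu$, $Y\sim\nu$ and the $n$-samples $\mathcal T_\mu,\mathcal T_\nu$ are independent, then
$$\mathcal D_{n,w}(\mu,\nu)=\mathbb E\big[\phi(g_{\mathcal T_\nu}(X))+\phi(g_{\mathcal T_\mu}(Y))-\phi(g_{\mathcal T_\mu}(X))-\phi(g_{\mathcal T_\nu}(Y))\big].\tag{3}$$
If $\sigma=\mu-\nu$ and $S_s$ consists of $n-1$ independent draws from $\nu+s\sigma$, then
$$\mathcal D_{n,w}(\mu,\nu)=n\int_0^1\mathbb E\,Q_{w,g_{S_s}}(\sigma,\sigma)\,ds.\tag{4}$$

*Proof.* See Appendix A. ∎

For $n=1$ we set $g_\varnothing=\infty$. Since $\sigma$ has compact support and integral zero, the empty set in (4) may equally be replaced by one sufficiently distant point.

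## 3. Lower bounds for the expected cover difference

For constant $g$, the sign of $Q_{w,g}$ is a classical question about positive definite radial functions and integrals of Bessel functions (Askey, 1973; Gasper, 1975). In (4), however, $g$ is the distance to an arbitrary finite set, so the form is not translation invariant. Our starting point is that, for the Newtonian weight, the Lipschitz constant of $g$ alone guarantees positivity.

**Proposition 3.1 (Energy inequality).** Let $w=r^{1-d}dr$, and let $g\ge0$ be bounded and $1$-Lipschitz. For every compactly supported $\sigma\in L^2$,
$$Q_{w,g}(\sigma,\sigma)\ge\frac{d-1}{\omega}\int\!\!\int_0^{g(x)}\sigma(B(x,r))^2\,r^{1-2d}\,dr\,dx.$$

*Proof.* See Appendix B. ∎

Averaging over the sample gives a lower bound in every dimension.

**Theorem 3.2 (Newtonian weights).** Let $w=m(r)r^{1-d}dr$ be a weight with $m$ nonincreasing. For all $n\ge1$ and $\mu,\nu\in\mathcal P$,
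$$\mathcal D_{n,w}(\mu,\nu)\ge\Big(1-\frac1d\Big)\iint\frac{\mu(B)-\nu(B)}{|B|}\big[(1-\nu(B))^n-(1-\mu(B))^n\big]\,dx\,w(dr),\tag{5}$$
where $B=B(x,r)$. The integrand is nonnegative, and the integral is positive unless $\mu=\nu$.

*Proof.* See Appendix C. ∎

The integral in (5) is (1) with the density difference at $x$ replaced by its average over $B$. All these weights are infinite. In the plane, where the Newtonian weight is $dr/r$, positivity survives a perturbation that makes the weight finite.

**Theorem 3.3 (Finite weights in the plane).** There is an absolute constant $\alpha_0>0$ with the following property. If $d=2$, $0<\alpha\le\alpha_0$ and $w=r^{\alpha-1}dr$, then $\mathcal D_{n,w}(\mu,\nu)>0$ for all $n\ge1$ and all distinct $\mu,\nu\in\mathcal P$.

*Proof.* See Appendix D. ∎

In the other direction, an admissible weight must put enough mass on small radii.

**Theorem 3.4 (Obstruction).** Suppose that
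$$\int_{(0,1]}\frac{r^{d-1}}{r^2+\ell^2}\,w(dr)=o(\log^2\ell)\qquad(\ell\to0).\tag{6}$$
Then for every $n\ge3$ and $K\ge2$ there are $\mu_1,\dots,\mu_K\in\mathcal P$, with pairwise disjoint compact supports, such that $\mathbb E\,CD_w(\mathcal T)<0$. If $w((0,1/4))>0$, the supports can be placed in $[0,1]^d$.

*Proof.* See Appendix E. ∎

Together these results answer the question of the introduction.

**Theorem 3.5 (Dependence on the dimension).** Let $d\ge2$.

1. An admissible finite weight exists if and only if $d=2$.
2. The weight $dr/r$ is admissible if and only if $d=2$.
3. The weight $r^{-\beta}dr$ is admissible for $d-1\le\beta<d+1$, and inadmissible for $\beta\le d-2$.

*Proof.* The positive statements follow from (2) and Theorems 3.2 and 3.3. If $d\ge3$, the integrand in (6) is at most $1$, so every finite weight satisfies (6). If $w=r^{-\beta}dr$ with $\beta\le d-2$, the integral in (6) is at most $\int_0^1 r(r^2+\ell^2)^{-1}dr=O(|\log\ell|)$. Theorem 3.4 now gives the negative statements. ∎

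## 4. Applications

### 4.1. Cover complexity

The examples of Theorem 3.4 fit the framework of Jin et al. (2019). Give the label $\{i\}$ to the support of $\mu_i$ and the full label set to all other points, and let the data distribution be the average of the $\mu_i$. This is an ideal label function in their sense, with a positive separation gap.

For the uniform weight, CD and hence CC are then negative with positive probability. The proportionality between error and CC therefore cannot hold for all problems of this kind. Their proved error bound is unaffected, because CD cancels from it.

### 4.2. Chamfer losses

For two $n$-samples $U,V$, let
$$\mathrm{Ch}_\phi(U,V)=\frac1n\sum_{x\in U}\phi(g_V(x))+\frac1n\sum_{y\in V}\phi(g_U(y)).$$
By (3), with primes denoting independent copies,
$$\mathcal D_{n,w}(\mu,\nu)=\mathbb E\big[\mathrm{Ch}_\phi(\mathcal T_\mu,\mathcal T_\nu)-\tfrac12\mathrm{Ch}_\phi(\mathcal T_\mu,\mathcal T_\mu')-\tfrac12\mathrm{Ch}_\phi(\mathcal T_\nu,\mathcal T_\nu')\big].$$
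At every sample size, this centred loss is uniquely minimized over $\mathcal P$ at $\nu=\mu$ in the following cases:

- $d=2$, with $\phi(r)=\log r$ or $\phi(r)=r^\alpha$ for $0<\alpha\le\alpha_0$;
- $d\ge3$, with $\phi(r)=-r^{2-d}$.

For $d\ge3$, no nonconstant, continuous, nondecreasing $\phi:[0,\infty)\to\mathbb R$ has this property.

### 4.3. Estimation of the Kullback–Leibler divergence

For independent samples $X_1,\dots,X_{n+1}\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, the nearest-neighbour estimator of Wang et al. (2009) is
$$\widehat{KL}_n(\mu\|\nu)=\frac d{n+1}\sum_{i=1}^{n+1}\log\frac{\min_j|X_i-Y_j|}{\min_{j\ne i}|X_i-X_j|}.$$
Its usual additive constant vanishes at these sample sizes. By (3),
$$\mathbb E\big[\widehat{KL}_n(\mu\|\nu)+\widehat{KL}_n(\nu\|\mu)\big]=d\,\mathcal D_{n,dr/r}(\mu,\nu).$$
In the plane this is positive for every $n$ and all distinct $\mu,\nu\in\mathcal P$, with no smoothness assumption. For every $d\ge3$ and $n\ge3$, it is negative for some pair whose true divergence is infinite.

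## 5. Discussion

The positive and negative results have different sources.

- Spherical means satisfy a damped wave equation in the centre and the radius. The graph of a $1$-Lipschitz function is spacelike or characteristic, so the energy flux through it is nonnegative. The damping supplies the right side of (5).
- A distance function has a crease where two nearest points tie. A perturbation concentrated along the crease interacts with it at first order. Under (6), such a perturbation can have arbitrarily small self-interaction, and the form becomes indefinite.

The results have some limitations. The Newtonian weight requires regularity of the distributions, and its integrals can diverge for data on a low-dimensional manifold. The counterexamples depend on $n$. We have not computed $\alpha_0$, and we do not classify all exponents between $d-2$ and $d-1$.

## 6. Conclusion

Whether a class is better covered by its own sample depends on the dimension and on how the radii are weighted. With the Newtonian weight, the expected cover difference is positive at every sample size unless all classes coincide. A finite weight can give the same guarantee in the plane, but no finite weight can do so in dimension three or more.

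## Appendix A. Proof of Proposition 2.2

Independence gives
$$\mathbb E\,h^{\mu_j}_{\mathcal T_i}(r)=1-\int\big(1-\mu_i(B(x,r))\big)^n\mu_j(x)\,dx.$$
Grouping the terms of $CD_w$ by unordered pairs yields (2).

For positive $a,b$ we have $\phi(b)-\phi(a)=\int(\mathbf 1_{r\le b}-\mathbf 1_{r\le a})\,w(dr)$. Also $\Pr(g_{\mathcal T_\nu}(x)\ge r)=(1-\nu(B(x,r)))^n$. These two facts give (3).

Finally, with $\lambda_s=\nu+s\sigma$,
$$(1-\nu(B))^n-(1-\mu(B))^n=n\,\sigma(B)\int_0^1(1-\lambda_s(B))^{n-1}ds=n\,\sigma(B)\int_0^1\Pr(g_{S_s}(x)\ge r)\,ds.\tag{A.1}$$
Substitution in (1) gives (4). Fubini's theorem applies throughout, because ball masses are $O(r^d)$ and only a bounded range of radii contributes. ∎

## Appendix B. Proof of Proposition 3.1

We use the standard energy method for $\Box=\partial_t^2-\Delta$, together with the Darboux equation for spherical means (John, 1955). Gradients are taken in $x$.

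**Lemma B.1.** Let $g:\mathbb R^d\to[0,L]$ be $1$-Lipschitz. Let $W$ be smooth with compact support on $\mathbb R^d\times[0,L]$, with $W=W_t=0$ at $t=0$. Put $F(x)=W(x,g(x))$. Then
$$\int|\nabla F|^2\,dx\le2\int\!\!\int_0^{g(x)}W_t\,\Box W\,dt\,dx.$$

*Proof.* We have $2W_t\Box W=\partial_t(W_t^2+|\nabla W|^2)-2\nabla\cdot(W_t\nabla W)$. For almost every $x$, its integral over $0<t<g(x)$ equals
$$\big[W_t^2+|\nabla W|^2+2W_t\nabla W\cdot\nabla g\big]_{t=g(x)}-2\nabla\cdot\int_0^{g(x)}W_t\nabla W\,dt.$$
The bracket equals $|\nabla F|^2+(1-|\nabla g|^2)W_t^2\ge|\nabla F|^2$. The last term is the divergence of a compactly supported Lipschitz field, so it integrates to zero. ∎

First let $\sigma\in C_c^\infty$, and put $b(x,t)=\sigma(B(x,t))$. Let $M(x,t)$ be the mean of $\sigma$ over the sphere $\partial B(x,t)$. Polar coordinates and the divergence theorem give
$$b_t=\omega t^{d-1}M,\qquad\Delta b=\omega t^{d-1}M_t.\tag{B.1}$$
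Define $W(x,t)=\int_0^t r^{1-d}b(x,r)\,dr$. Since $W_t=t\int_{B(0,1)}\sigma(x+tz)\,dz$, the lemma applies to $W$. By (B.1),
$$W_{tt}+\frac{d-1}tW_t=\omega M,\qquad\Delta W=\omega(M-\sigma).$$
Hence $\Box W=\omega\sigma(x)-(d-1)W_t/t$, and the lemma gives
$$0\le\omega\int\sigma F\,dx-(d-1)\int\!\!\int_0^{g(x)}\frac{W_t^2}{t}\,dt\,dx.$$
Since $\int\sigma F=Q_{w,g}(\sigma,\sigma)$, this is the claim. For general $\sigma$, mollify, and use the $L^2$-continuity of $Q_{w,g}$ and Fatou's lemma. ∎

## Appendix C. Proof of Theorem 3.2

Let $\sigma=\mu-\nu$. For almost every $r$ we can write $m(r)=\int_0^\infty\mathbf 1_{r<R(u)}\,du$ with $R(u)\in[0,\infty]$. Apply Proposition 3.1 to $\min(g_S,R(u))$, taking an increasing limit when $R(u)=\infty$. Integration in $u$ gives
$$Q_{w,g_S}(\sigma,\sigma)\ge\frac{d-1}\omega\iint\mathbf 1_{r\le g_S(x)}\,\sigma(B(x,r))^2\,r^{-d}\,dx\,w(dr).$$
Insert this in (4), and use (A.1) and $\omega r^d=d|B|$. The result is (5).

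The two factors in the integrand of (5) have the same sign, and they vanish only when $\sigma(B)=0$. Moreover, $m>0$ on some interval $(0,r_0)$. If the integral vanishes, continuity gives $\sigma(B(x,r))=0$ for all $x$ and all $r<r_0$. Hence $\sigma=0$. ∎

## Appendix D. Proof of Theorem 3.3

Let $S\subset\mathbb R^2$ be finite and nonempty, let $g=g_S$, and write $Q_\alpha$ for the form with weight $r^{\alpha-1}dr$. By (4), it suffices to prove that $Q_\alpha(\sigma,\sigma)>0$ for every nonzero compactly supported $\sigma\in L^2$, in a range of $\alpha$ independent of $S$.

We compare $Q_\alpha$ with $Q_0$ one scale at a time. The argument is in the spirit of the stability theorem of Šneĭberg (1974), and it uses a local reproducing formula of the kind found in Rychkov (1999). Neither result is assumed. In this appendix, constants in $\lesssim$ are absolute, $H^s=H^s(\mathbb R^2)$, $\varepsilon=1/80$, and $\ell,R$ range over $2^{\mathbb Z}$.

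### D.1. A single scale

For smooth $\chi$ supported in $[1,4]$, define
$$A\sigma(x)=\int_0^{g(x)}\chi(r)\,\sigma(B(x,r))\,\frac{dr}r.$$

**Lemma D.1.** We have $\|A\sigma\|_{H^{1+\varepsilon}}\lesssim\|\chi\|_{C^2}\|\sigma\|_{H^{-1-\varepsilon}}$.

*Proof.* Assume $\|\chi\|_{C^2}\le1$ and, by density, $\sigma\in C_c^\infty$. With $b$ as in Appendix B, put $W(x,t)=\int_0^t\chi(r)b(x,r)\,dr/r$. Then
$$A\sigma(x)=W(x,g(x))=W(x,\min(g(x),4)).$$

*First estimate.* By (B.1), $\Delta b=t\,\partial_t(b_t/t)$. Two integrations by parts give
$$W_t=\frac{\chi b}t,\qquad\Box W=\Big[\Big(\frac\chi t\Big)'+\frac{\chi'}t\Big]b-\int_0^t\Big(\frac{\chi'}r\Big)'b(x,r)\,dr.$$
The Fourier transform of the indicator of a disc of radius $t\in[1,4]$ is $O((1+|\xi|)^{-3/2})$. Thus $\|b(\cdot,t)\|_2\lesssim\|\sigma\|_{H^{-3/2}}$ on this range. This bounds $\|A\sigma\|_2$ directly, and it bounds $\|\nabla A\sigma\|_2$ through Lemma B.1. Therefore
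$$\|A\sigma\|_{H^1}\lesssim\|\sigma\|_{H^{-3/2}}.\tag{D.1}$$

*Second estimate.* Suppose that $\sigma$ is supported in $B(0,1)$ and $\|\sigma\|_{H^4}\le1$. Then $W$ has bounded derivatives up to order two and vanishes for $|x|\ge5$. Almost everywhere,
$$\nabla A\sigma=(\nabla W)(x,g)+\frac{W_t(x,g)}g\,(x-\nabla\Psi),\qquad\Psi(x)=\frac{|x|^2-g^2}2=\max_{s\in S}\Big(x\cdot s-\frac{|s|^2}2\Big).$$
Both $(\nabla W)(x,g)$ and $W_t(x,g)/g$ are bounded and Lipschitz with absolute constants, since $W_t=0$ for $t\le1$.

The second term vanishes unless $g\le4$ somewhere in $B(0,5)$. In that case the convex function $\Psi$ has gradient $O(1)$ on $B(0,7)$, so its Hessian measure has mass $O(1)$ on $B(0,6)$. Hence $f=\nabla A\sigma$ has bounded supremum norm and bounded total variation. It follows that
$$\|f(\cdot+z)-f\|_2^2\le2\|f\|_\infty\|f(\cdot+z)-f\|_1\lesssim|z|.$$

For general $\sigma$, use a smooth partition of unity at unit scale. The images of the pieces have supports of bounded overlap, so $\|f(\cdot+z)-f\|_2^2\lesssim|z|\,\|\sigma\|_{H^4}^2$ for $|z|\le1$. Integrating against $|z|^{-5/2}dz$ and using (D.1), we obtain
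$$\|A\sigma\|_{H^{5/4}}\lesssim\|\sigma\|_{H^4}.\tag{D.2}$$

Interpolation between (D.1) and (D.2) with parameter $1/20$ bounds $A$ from $H^{-49/40}$ to $H^{1+1/80}$. This implies the lemma. ∎

Let $\Omega_R$ be the union of all open discs of radius $R$ that miss $S$. Functions in $H^{1+\varepsilon}$ are continuous, so we may define an $L^2$-continuous seminorm by
$$|\sigma|_R=\sup\Big\{\Big|\int\sigma u\Big|:\ \|u(R\,\cdot)\|_{H^{1+\varepsilon}}\le1,\ u=0\text{ outside }\Omega_R\Big\}.$$
Put
$$q_R^\chi(\tau,\sigma)=\int\tau(x)\int_0^{g(x)}\chi(r/R)\,\sigma(B(x,r))\,\frac{dr}r\,dx.$$

**Lemma D.2.** For $\tau,\sigma\in L^2$, we have $|q^\chi_R(\tau,\sigma)|\lesssim\|\chi\|_{C^2}|\tau|_R|\sigma|_R$.

*Proof.* Replacing $S$ by $S/R$ and each density $\sigma$ by $R^2\sigma(R\,\cdot)$ reduces the claim to $R=1$. Assume $\|\chi\|_{C^2}\le1$.

The function $A\sigma$ vanishes where $g\le1$, and hence outside $\Omega_1$. The function $A^*\tau$ vanishes at $y$ unless $y$ lies in an open disc of radius at least $1$ that misses $S$. Every such disc is contained in $\Omega_1$.

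By duality, $A^*$ also satisfies Lemma D.1. Therefore
$$|\langle\tau,A\sigma\rangle|=|\langle A^*\tau,\sigma\rangle|\lesssim\|\tau\|_{H^{-1-\varepsilon}}|\sigma|_1.$$
Thus $\|A\sigma\|_{H^{1+\varepsilon}}\lesssim|\sigma|_1$. Now use $A\sigma$ as a test function in the definition of $|\tau|_1$. ∎

### D.2. Decomposition into scales

Fix a smooth radial function $\psi\geq0$ of integral one, supported in $B(0,1)$ and constant on $B(0,1/2)$. Put $\psi_\ell=\ell^{-2}\psi(\cdot/\ell)$ and
$$v_\ell=\mathbf 1_{\{g>2\ell\}}\,(\psi_\ell*\sigma),\qquad a_\ell(\sigma)=\ell\,\|v_\ell\|_2.$$
For compactly supported $\sigma\in L^2$ we have
$$\sum_\ell a_\ell(\sigma)^2\lesssim Q_0(\sigma,\sigma),\qquad a_R(\sigma)\lesssim|\sigma|_R.\tag{D.3}$$
For the first inequality, write $\psi_\ell*\sigma(x)=-\int_{\ell/2}^\ell\psi_\ell'(r)\sigma(B(x,r))\,dr$, where the radial derivative is $O(\ell^{-3})$. Then apply Cauchy–Schwarz and Proposition 3.1, with $\min(g,L)$ and $L\to\infty$. For the second, scale to $R=1$. If $\|f\|_2\le1$ and $f$ vanishes outside $\{g>2\}$, then $\psi*f$ vanishes outside $\Omega_1$ and has bounded $H^{1+\varepsilon}$ norm.

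Define
$$\sigma_\ell=\psi_\ell*v_\ell-\psi_{2\ell}*v_{2\ell}.$$
For large $\ell$ we have $v_\ell=0$, while $\psi_\ell*v_\ell\to\sigma$ in $L^2$ as $\ell\to0$. Hence $\sigma=\sum_\ell\sigma_\ell$ in $L^2$. The terms are uniformly bounded in $L^2$ and supported in a common compact set.

**Lemma D.3.** With $\gamma=\varepsilon/2$ and $\bar a_\ell=a_\ell(\sigma)+a_{2\ell}(\sigma)$,
$$|\sigma_\ell|_R\lesssim\min(\ell/R,R/\ell)^\gamma\,\bar a_\ell.$$

*Proof.* Scale to $R=1$, and let $u$ be a test function in the definition of $|\cdot|_1$. If $\ell\ge1/100$, the bound $\|\sigma_\ell\|_2\lesssim\bar a_\ell/\ell$ suffices. Otherwise write
$$\sigma_\ell=(\psi_\ell-\psi_{2\ell})*(v_\ell+v_{2\ell})+e_\ell,\qquad e_\ell=\psi_{2\ell}*v_\ell-\psi_\ell*v_{2\ell}.$$
We have $|\widehat\psi_\ell-\widehat\psi_{2\ell}|\lesssim\min(1,\ell^2|\xi|^2)\le(\ell|\xi|)^{1+\varepsilon}$. So the pairing of the first term with $u$ is $O(\ell^\varepsilon\bar a_\ell)$.

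Where $g>5\ell$, both terms of $e_\ell$ equal $\psi_\ell*\psi_{2\ell}*\sigma$, so $e_\ell=0$ there. Also $\|e_\ell\|_2\lesssim\bar a_\ell/\ell$. It remains to prove that
$$\|u\|_{L^2(E)}\lesssim\ell^{1+\gamma},\qquad E=\Omega_1\cap\{g\le5\ell\}.\tag{D.4}$$

Let $I$ be a square of the unit grid, and let $I^*$ be the concentric closed square of side $3$. Put $Z=I^*\cap\{g\ge1\}$. Every $y\in E\cap I$ satisfies $1-5\ell\le\operatorname{dist}(y,Z)<1$. For a compact planar set $Z$, the function $t^{-2}|\{\operatorname{dist}(\cdot,Z)<t\}|$ is nonincreasing (Kneser, 1951). Consequently $|E\cap I|\lesssim\ell$.

Let $p=2/(1-\varepsilon)>2$. Since $u$ vanishes on $S$, Morrey's inequality gives
$$|u(y)|^p\lesssim\ell^{p-2}\int_{B(y,6\ell)}|\nabla u|^p\qquad(y\in E).$$
Integration in $y$ yields $\|u\|_{L^p(E\cap I)}\lesssim\ell\|\nabla u\|_{L^p(I^*)}$. By Hölder's inequality and the embedding $H^\varepsilon(I^*)\subset L^p(I^*)$,
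$$\|u\|_{L^2(E\cap I)}\lesssim\ell^{1+\varepsilon/2}\|\nabla u\|_{H^\varepsilon(I^*)}.$$
Squaring and summing over $I$ proves (D.4). ∎

### D.3. Comparison with the Newtonian form

Let $0<\alpha\le\gamma$, and put
$$N^2=\sum_\ell\ell^\alpha a_\ell(\sigma)^2,\qquad\tilde\sigma=\sum_\ell\ell^{\alpha/2}\sigma_\ell.$$
The second series converges absolutely in $L^2$, and $\tilde\sigma$ has compact support. We have $0<N<\infty$, because $a_\ell(\sigma)/\ell\to\|\sigma\|_2$ as $\ell\to0$ and $a_\ell(\sigma)=0$ for large $\ell$.

Write $R/\ell=2^k$. Then
$$2^{k\alpha/2}2^{-\gamma|k|}\le2^{-\gamma|k|/2},\qquad|2^{k\alpha/2}-1|\,2^{-\gamma|k|}\le\alpha|k|\,2^{-\gamma|k|/2}.$$
Lemma D.3 and Young's inequality for sequences therefore give
$$\sum_R|R^{\alpha/2}\sigma|_R^2\lesssim N^2,\qquad\sum_R|R^{\alpha/2}\sigma-\tilde\sigma|_R^2\lesssim\alpha^2N^2.\tag{D.5}$$

Fix a smooth $\chi\ge0$, supported in $[1,4]$, with $\sum_R\chi(r/R)=1$ for all $r>0$. Put $\chi_\alpha(r)=r^\alpha\chi(r)$, so that $\|\chi_\alpha-\chi\|_{C^2}\lesssim\alpha$. We have
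$$Q_\alpha(\sigma,\sigma)=\sum_Rq_R^{\chi_\alpha}(R^{\alpha/2}\sigma,R^{\alpha/2}\sigma),\qquad Q_0(\tilde\sigma,\tilde\sigma)=\sum_Rq_R^\chi(\tilde\sigma,\tilde\sigma).$$
By Lemma D.2 and (D.5),
$$|Q_\alpha(\sigma,\sigma)-Q_0(\tilde\sigma,\tilde\sigma)|\le C\alpha N^2.$$
By (D.3) and (D.5),
$$N\le\Big(\sum_Ra_R(\tilde\sigma)^2\Big)^{1/2}+C\alpha N\le C\,Q_0(\tilde\sigma,\tilde\sigma)^{1/2}+C\alpha N.$$
All constants are absolute. For $\alpha$ below an absolute threshold $\alpha_0$, the last two inequalities imply $Q_\alpha(\sigma,\sigma)\ge cN^2>0$. ∎

## Appendix E. Proof of Theorem 3.4

Choose $r_0>0$ in the support of $w$. Condition (6) is invariant under dilations, so we may assume $r_0=1$. The construction takes place in $B(0,2)$. After rescaling and translating, it therefore fits in the unit cube if the original $r_0$ is less than $1/4$. Constants below may depend on $d$, $w$ and the fixed bump functions.

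Put $\delta=1/100$, $a=\sqrt{1-\delta^2}$ and $p=ae_1$. Let $S$ consist of $n-1$ independent uniform draws from $\{p,-p\}$, and let $\bar Q=\mathbb E\,Q_{w,g_S}$. Both points occur with probability $\pi_0=1-2^{2-n}>0$. We first find a smooth $\sigma$ of integral zero with $\bar Q(\sigma,\sigma)<0$.

### E.1. The cross term

Let $\zeta=\zeta_+-\zeta_-$, where $\zeta_+$ and $\zeta_-$ are smooth probability densities supported in $B(\frac34e_1,\delta)$ and $B(\frac32e_1,\delta)$ respectively. In kernel form,
$$Q_{w,g}(\tau,\sigma)=\iint\tau(x)\sigma(y)\big(\phi(g(x))-\phi(|x-y|)\big)_+\,dx\,dy.$$
For $x\in B(0,3\delta)$, the positive parts are resolved by the following inequalities:

- $|x-y|<g_S(x)$ for $y\in\operatorname{supp}\zeta_+$, and $|x-y|>g_S(x)$ for $y\in\operatorname{supp}\zeta_-$;
- for $y\in\operatorname{supp}\zeta$, we have $g_S(y)<|x-y|$ if $p\in S$, and $g_S(y)>|x-y|$ if $S=\{-p\}$.

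The convolutions of $\phi(|\cdot|)$ with $\zeta_\pm$ are smooth. Thus, for $\tau$ supported in $B(0,3\delta)$,
$$Q_{w,g_S}(\tau,\zeta)+Q_{w,g_S}(\zeta,\tau)=\int\tau\,(\phi\circ g_S+F_S),\tag{E.1}$$
where $F_S$ is smooth and independent of $\tau$.

Write $x=(x_1,x')$. Fix a smooth radial $\eta\ge0$ on $\mathbb R^{d-1}$ that is positive exactly when $\delta/2<|x'|<2\delta$. For $|t-a|\le\delta$, define
$$G(t)=\int\eta(x')\,\phi\big(\sqrt{t^2+|x'|^2}\big)\,dx'=\text{const}+\int_{(1/2,2]}H(r^2-t^2)\,w(dr),$$
where $H(v)=\int_{|x'|^2\ge v}\eta$. The function $H$ is smooth and nonincreasing, and $H'(\delta^2)<0$. Since $1\in\operatorname{supp}w$ and $1-a^2=\delta^2$, the function $G$ is smooth and $G'(a)>0$.

For $|x_1|\le\delta$, the integral $\int\eta(x')\phi(g_S(x))\,dx'$ equals $G(a\mp x_1)$ when $S$ is the single point $\pm p$. It equals $G(a-|x_1|)$ when $S$ contains both points.

Fix an even $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$. For $\ell\le\delta$, put
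$$f_\ell(t)=\ell^{-2}\theta''(t/\ell),\qquad\tau_\ell(x)=f_\ell(x_1)\eta(x').$$
The function $f_\ell$ annihilates affine functions. It also satisfies $\int|t|f_\ell=2$ and $\int t^2|f_\ell|=O(\ell)$. Taylor expansion in (E.1) gives
$$\bar Q(\tau_\ell,\zeta)+\bar Q(\zeta,\tau_\ell)=-c_0+O(\ell),\qquad c_0=2\pi_0G'(a)>0.\tag{E.2}$$

### E.2. The self-interaction

Let $\ell'\le\ell\le\delta$. Both $\tau_\ell$ and $\tau_{\ell'}$ have integral zero and are supported in $B(0,3\delta)$, where $g_S>1/2$. Therefore
$$\bar Q(\tau_\ell,\tau_{\ell'})=\bar Q(\tau_{\ell'},\tau_\ell)=\int_{(0,1/2]}\int k_r(t)\,(f_\ell*f_{\ell'})(t)\,dt\,w(dr),$$
where
$$k_r(t)=\int_{|z|^2<r^2-t^2}(\eta*\eta)(z)\,dz.$$
The integral of $\eta*\eta$ over a centred ball of radius $\varrho$ is $\varrho^{d-1}$ times a smooth function of $\varrho$. Hence $|k_r|\le Cr^{d-1}$ everywhere, and $|k_r'''|\le Cr^{d-4}$ on $[-r/2,r/2]$.

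The function $f_\ell*f_{\ell'}=f_\ell''*\theta(\cdot/\ell')$ is supported in $[-2\ell,2\ell]$. It has $L^1$ norm at most $C\ell'/\ell^3$ and annihilates quadratic polynomials. Use the bound on $k_r$ when $r\le4\ell$, and Taylor's formula when $r>4\ell$. This gives
$$\Big|\int k_r\,(f_\ell*f_{\ell'})\Big|\le C\,\frac{\ell'}\ell\,r^{d-3}\min\Big(\frac{r^2}{\ell^2},\frac\ell r\Big).\tag{E.3}$$

For large $J$, let $\tau=J^{-1}\sum_{j=J+1}^{2J}\tau_{2^{-j}}$ and $\ell_0=2^{-2J}$. The sum of $\ell'/\ell$ over dyadic $\ell'\le\ell$ is at most $2$. The sum of the minimum in (E.3) over dyadic $\ell\ge\ell_0$ is at most $C\min(1,r^2/\ell_0^2)$. By (6),
$$|\bar Q(\tau,\tau)|\le\frac C{J^2}\int_{(0,1]}\frac{r^{d-1}}{r^2+\ell_0^2}\,w(dr)\longrightarrow0\qquad(J\to\infty).$$
Together with (E.2), this shows that for fixed $t$,
$$\bar Q(\tau+t\zeta,\tau+t\zeta)\longrightarrow-c_0t+t^2\bar Q(\zeta,\zeta).$$
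Choose $t>0$ small and then $J$ large. The smooth function $\sigma=\tau+t\zeta$ has integral zero and satisfies $\bar Q(\sigma,\sigma)<0$.

### E.3. Construction of the classes

The quantity $Q_{w,g_S}(\sigma,\sigma)$ depends continuously on the $n-1$ points of $S$. This follows by dominated convergence, since each level set $\{g_S=r\}$ has Lebesgue measure zero.

Choose $\nu\in\mathcal P$, supported in $B(0,7/4)$, whose density is bounded below by a positive constant on $\operatorname{supp}\sigma$. If $\nu$ is weakly close enough to the uniform distribution on $\{p,-p\}$, then
$$q:=\mathbb E_{S\sim\nu^{\otimes(n-1)}}Q_{w,g_S}(\sigma,\sigma)<0.$$
For small $u>0$ we have $\mu=\nu+u\sigma\in\mathcal P$, and (A.1) gives
$$\mathcal D_{n,w}(\mu,\nu)=nqu^2+O(u^3)<0.$$
Take $\mu_1=\mu$ and $\mu_2=\dots=\mu_K=\nu$. By (2), $\mathbb E\,CD_w(\mathcal T)<0$.

It remains to separate the supports. Tile space by cubes of side $1/k$. In the interior of each cube, choose $K$ disjoint closed cubes of side $1/(2Kk)$. Define $\mu_i^{(k)}$ by spreading the $\mu_i$-mass of each cube uniformly over its $i$-th small cube.

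These measures have pairwise disjoint compact supports, and their densities are bounded uniformly in $k$. They converge weakly to $\mu_i$, and for each $r$ their ball masses converge uniformly in the centre. The $x$-integral in (1) therefore converges for each $r$. It is uniformly $O(r^d)$ and vanishes for large $r$. By dominated convergence, the expected cover difference remains negative for large $k$. ∎

## References

Askey, R., 1973. Radial characteristic functions. Technical Report 1262, Mathematics Research Center, University of Wisconsin–Madison.

Baringhaus, L., Franz, C., 2004. On a new multivariate two-sample test. *Journal of Multivariate Analysis* 88, 190–206.

Bulinski, A., Dimitrov, D., 2019. Statistical estimation of the Kullback–Leibler divergence. arXiv:1907.00196.

Fan, H., Su, H., Guibas, L.J., 2017. A point set generation network for 3D object reconstruction from a single image. *CVPR*.

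Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R., Courty, N., 2021. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., Peyré, G., 2019. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Gasper, G., 1975. Positive integrals of Bessel functions. *SIAM Journal on Mathematical Analysis* 6, 868–881.

Jin, P., Lu, L., Tang, Y., Karniadakis, G.E., 2019. Quantifying the generalization error in deep learning in terms of data distribution and neural network smoothness. arXiv:1905.11427.

John, F., 1955. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience.

Kneser, M., 1951. Über den Rand von Parallelkörpern. *Mathematische Nachrichten* 5, 241–251.

Rychkov, V.S., 1999. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *Journal of the London Mathematical Society* 60, 237–257.

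Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K., 2013. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41, 2263–2291.

Šneĭberg, I.Ja., 1974. Spectral properties of linear operators in interpolation families of Banach spaces. *Matematicheskie Issledovaniya* 9, 214–229.

Székely, G.J., Rizzo, M.L., 2013. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.

Vashist, C., Santhosh, V., Engst, T., Zhang, Y., Li, K., 2026. The fault in our metrics: Revisiting generative model evaluation with Chamfer distance. arXiv:2611.40442.

Wang, Q., Kulkarni, S.R., Verdú, S., 2009. Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances. *IEEE Transactions on Information Theory* 55, 2392–2405.

Zhao, P., Lai, L., 2020. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599.
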